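# δ-EMG via Ptolemy's Inequality: A Short Proof of the Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based approximate nearest neighbor (ANN) search walks toward a query and may stop at a poor local optimum. Xiang et al. proved that if the graph obeys a local occlusion rule, then every local optimum is a $(1/\delta)$-approximate nearest neighbor, for every Euclidean query. We give a shorter proof. An out-neighbor $w$ that occludes the pair $(u,v)$ satisfies $|vw|+\delta|uw|\le|uv|$, and one application of Ptolemy's inequality finishes the argument. Only this weaker condition is used. It also gives the top-$k$ guarantee without the assumption that an additional local optimum is found, and it can be met with bounded out-degree on every dataset in fixed dimension.

## 1 Introduction

Given a dataset $V\subset\mathbb R^d$ and a query $q$, top-$k$ nearest neighbor search asks for the $k$ points of $V$ nearest to $q$. A graph index answers by following edges toward $q$. Since the graph is built before the query is known, an error bound must turn finitely many conditions on data points into a statement about all of $\mathbb R^d$.

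Xiang et al. [1] achieve this with an occlusion rule. Their main theorem [1, Theorem 3] says that a graph obeying the rule is a *$\delta$-error-bounded monotonic graph* ($\delta$-EMG). Their top-1 and top-$k$ guarantees follow from that property. The proof rewrites progress toward $q$ as a linear inequality and computes the center and radius of the ball of relevant queries. It then minimizes the linear function over this ball and compares the minimum with the expanded occlusion condition.

**We prove the theorem, for every dimension and every $\delta\in(0,1)$, by one application of Ptolemy's inequality.** Write $|xy|$ for Euclidean distance. If $w$ equals $v$ or occludes $(u,v)$, then $|vw|+\delta|uw|\le|uv|$. For any query with $|qv|<\delta|qu|$, therefore,

$$
|uv|\,|qw|\;\le\;|qu|\,|vw|+|qv|\,|uw|\;<\;|qu|\bigl(|vw|+\delta|uw|\bigr)\;\le\;|qu|\,|uv|,
$$

so $w$ is closer to $q$ than $u$ is. The set of queries is never described, and nothing is minimized. Ptolemy's inequality is itself the triangle inequality after an inversion, and we include its proof.

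Our contributions are the following.

**Proof.** Section 4 contains the complete proof of the main theorem, under a weaker hypothesis than that of [1].

**Algorithms.** Section 5, which the main proof does not need, treats the accompanying space and search claims. For fixed $d$ and $\delta$, we obtain an unconditional top-$k$ error bound in $O(n)$ space on every dataset. We also examine the $O(\ln n)$ expected degree stated in [1, Lemma 2] for uniform samples from a bounded region. It improves to $O(1)$ for convex regions, but can fail for nonconvex ones.

## 2 Related Work

### 2.1 Error Bounds for Graph-Based Search

To our knowledge, the only earlier proof of the occlusion theorem is the one in [1]. Two other families of graphs have closely related guarantees.

**Reachable Graphs.** Indyk and Xu [2] proved the ratio $(\alpha+1)/(\alpha-1)$ for greedy search on $\alpha$-reachable graphs. Gollapudi et al. [3] improved it to $\alpha/(\alpha-1)$ for sorted $\alpha$-reachable Euclidean graphs, and analyzed beam search for $k>1$. Al-Jazzazi et al. [4] analyzed an adaptive stopping rule. Agrawal and Shiragur [5] combined these results, proving the Euclidean step with a dual certificate for a semidefinite program. Our passage from one node to $k$ nodes in Section 5.2 adapts the argument of this line of work.

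**Cone-Based Graphs.** Choosing neighbors by direction goes back to Yao [6]. Arya and Mount [7] used it to obtain error-bounded graphs of linear size in fixed dimension, and Lu and Tao [8] obtained linear size with fast queries. Thus neither linear size nor the packing argument in Section 5.1 is new. Bhamidi et al. [9] recently proved a descent lemma for cones by a trigonometric argument.

These results do not cover the occlusion rule. An occluder $w$ of $(u,v)$ can be arbitrarily close to $u$, so it need not reduce the distance to $v$ by any fixed factor. The angle $\angle wuv$ can approach $\arccos\delta$, which is wider than the lemma of [9] allows for ratio $1/\delta$.

### 2.2 Geometric Tools

Ptolemy's inequality and its proof by inversion are classical. Hetland [10] used the inequality in similarity search to filter candidates by distance bounds. The condition $|vw|+\delta|uw|\le|uv|$ is the standard induction step for geometric $(1/\delta)$-spanners; see, for example, [11]. Our observation is that these two tools together prove the occlusion theorem.

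## 3 Preliminaries

Throughout, $V\subset\mathbb R^d$ is a set of $n$ points, $G=(V,E)$ is a directed graph, and $\delta\in(0,1)$. For a query $q$, let $v_{(1)},\dots,v_{(n)}$ list $V$ by nondecreasing distance to $q$.

A path is *monotonic* if each of its edges strictly decreases the distance to $q$. A single node counts as such a path. A node is a *local optimum* if none of its out-neighbors is strictly closer to $q$. The next two notions are from [1].

**Definition 1 ($\delta$-EMG).** $G$ is a $\delta$-EMG if, for every $q\in\mathbb R^d$, every node has a monotonic path to a node $r$ with $\delta|qr|\le|qv_{(1)}|$.

**Definition 2 (Occlusion Rule).** A point $w$ *occludes* $(u,v)$ if

$$
|uw|<|uv|\qquad\text{and}\qquad |vw|^2+2\delta\,|uv|\,|uw|<|uv|^2 .
$$

$G$ obeys the *occlusion rule* if, for all distinct $u,v\in V$, some out-neighbor of $u$ equals $v$ or occludes $(u,v)$.

## 4 How to Prove the Error Bound

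### 4.1 One Step Toward the Query

We first name the only property of an occluder that we need.

**Definition 3 ($\delta$-Step).** For $u\ne v$, a point $w\neq u$ is a *$\delta$-step* for $(u,v)$ if

$$
|vw|+\delta|uw|\le|uv|. \tag{1}
$$

$G$ obeys the *step rule* if, for all distinct $u,v\in V$, some out-neighbor of $u$ is a $\delta$-step for $(u,v)$.

**Lemma 1.** *Let $w$ be a $\delta$-step for $(u,v)$. If $|qu|\le\rho$ and $|qv|<\delta\rho$, then $|qw|<\rho$.*

*Proof.* We use Ptolemy's inequality,

$$
|uv|\,|qw|\le|qu|\,|vw|+|qv|\,|uw|. \tag{2}
$$

It is an equality if $q=u$. Otherwise, put $u$ at the origin and let $x^*=x/\|x\|^2$. Expanding the square shows that $\|x^*-y^*\|=\|x-y\|/(\|x\|\|y\|)$. So (2) is the triangle inequality $\|q^*-w^*\|\le\|v^*-w^*\|+\|q^*-v^*\|$ multiplied by $\|q\|\|v\|\|w\|$.

Since $|uw|>0$, the right side of (2) is strictly less than $\rho(|vw|+\delta|uw|)\le\rho|uv|$. ∎

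### 4.2 The Main Theorem

**Theorem 1.** *Every graph obeying the step rule is a $\delta$-EMG. In particular, every graph obeying the occlusion rule is a $\delta$-EMG.*

*Proof.* Fix $q$ and let $v=v_{(1)}$. While the current node $u$ satisfies $|qv|<\delta|qu|$, move to an out-neighbor that is a $\delta$-step for $(u,v)$. By Lemma 1 with $\rho=|qu|$, each move strictly decreases the distance to $q$. As $V$ is finite, we reach a node $r$ with $\delta|qr|\le|qv|$.

For the second statement, note that $v$ is a $\delta$-step for $(u,v)$. So is any occluder $w$: it differs from $u$, and

$$
|vw|^2<|uv|^2-2\delta|uv|\,|uw|\le\bigl(|uv|-\delta|uw|\bigr)^2,
$$

where $|uv|-\delta|uw|>0$. ∎

This completes the proof of [1, Theorem 3].

The two search guarantees of [1] follow as they do there. The only monotonic path from a local optimum $u$ is trivial, so in a $\delta$-EMG we have $\delta|qu|\le|qv_{(1)}|$. This is [1, Theorem 2]. If $r_{(1)},\dots,r_{(k)}$ are the returned nodes in order of distance and $\delta'=\delta|qu|/|qr_{(k)}|$, then $\delta'|qr_{(i)}|\le\delta|qu|\le|qv_{(i)}|$ for every $i\le k$. This is [1, Theorem 4].

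**Remark.** A sorted $\alpha$-reachable graph supplies an out-neighbor $w$ with $|vw|\le|uv|/\alpha$ and $|uw|\le|uv|$. This is a $(1-1/\alpha)$-step, so Theorem 1 also gives the ratio $\alpha/(\alpha-1)$ of [3].

## 5 Algorithms for δ-EMG

### 5.1 Construction of δ-EMG

We use the selection procedure of [1, Algorithm 2], with (1) as the pruning test.

> **Algorithm 1.** For each $u\in V$, scan $V\setminus\{u\}$ by nondecreasing distance from $u$. Add the edge $(u,v)$ unless an out-neighbor of $u$ already selected is a $\delta$-step for $(u,v)$.

The output obeys the step rule, so it is a $\delta$-EMG.

**Lemma 2.** *On every dataset, Algorithm 1 produces out-degrees at most $\bigl(\frac{3-\delta}{1-\delta}\bigr)^d$.*

*Proof.* Put $u$ at the origin. Suppose that $w$ and later $v$ are selected, and let $a=v/\|v\|$ and $b=w/\|w\|$. The triangle inequality through the point $\|w\|a$ gives

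$$
\|v-w\|\le\|v\|-\|w\|+\|w\|\,\|a-b\|.
$$

Since (1) fails, $\|a-b\|>1-\delta$. The balls of radius $(1-\delta)/2$ around the selected directions are therefore disjoint. They lie in a ball of radius $(3-\delta)/2$, and comparing volumes gives the bound. ∎

**Complexity of Algorithm 1.** For fixed $d$ and $\delta$, the graph takes $O(n)$ space. The construction takes $O(n^2\ln n)$ time, dominated by sorting.

**The Original Pruning Test.** The procedure of [1] instead skips $v$ when a selected out-neighbor occludes $(u,v)$. With $u$ at the origin, we then say that $w$ occludes $v$. By the law of cosines, this means

$$
0<\|w\|<\|v\|\qquad\text{and}\qquad\|w\|<2\bigl(\cos\angle(w,v)-\delta\bigr)\|v\|. \tag{3}
$$

We bound the resulting degree by a leave-one-out argument, in the style of backwards analysis [12].

**Lemma 3.** *Let $V$ consist of $n\ge2$ independent uniform points in a bounded convex set $\Omega$ of positive volume. With the original pruning test, the expected out-degree of each point is bounded by a constant depending only on $d$ and $\delta$.*

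*Proof.* Put the point $u$ at the origin, and let $\lambda=(1-\delta)/2$. Partition the nonzero vectors into $M=M(d,\delta)$ Borel cones, within each of which all angles have cosine at least $(1+\delta)/2$. By (3), $w$ occludes any $y$ in its own cone with $\|w\|<(1-\delta)\|y\|$.

Leave out one other sample $x$, and let $N$ be the out-neighbors of $u$ selected without it. Define two sets:

- $K$ consists of the points of $\Omega\setminus\{0\}$ that no member of $N$ occludes.
- $F$ consists of the points of $K$ that are strictly shorter than every member of $N$ in their cone.

Restoring $x$ changes no decision about points of norm at most $\|x\|$. Hence $x$ is selected exactly when $x\in K$. If $x\in F$, then $x$ is the unique shortest selected point in its cone. At most $M$ samples have that property, so symmetry gives $\Pr[x\in F]\le M/(n-1)$.

We claim that $\lambda K\subseteq F$. Let $y\in K$. By convexity, $\lambda y\in\Omega$. By (3), anything occluding $\lambda y$ also occludes $y$, so $\lambda y\in K$. Finally, each $w\in N$ in the cone of $y$ has $\|w\|\ge(1-\delta)\|y\|>\|\lambda y\|$. This proves the claim.

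Thus $\operatorname{vol}K\le\lambda^{-d}\operatorname{vol}F$. Given the other samples, $x$ is uniform in $\Omega$, so the expected out-degree is $(n-1)\Pr[x\in K]\le M\lambda^{-d}$. ∎

Some assumption on the region is needed, even for the $O(\ln n)$ bound of [1, Lemma 2].

**Example.** Let $\delta=0.9$ and $s=n^{-1/2}$. Sample from the square frame $\Omega=[0,11]^2\setminus(1,10)^2$, which has area $40$. With probability $s/1600$, two given samples satisfy

$$
u\in[1-s,1]\times[5,6],\qquad v\in[10,11]\times[5,6].
$$

Suppose this happens and $w\in\Omega$ occludes $(u,v)$. By (3), $|uw|<0.2|uv|<2.4$, so the first coordinate of $w$ is at most $1$. Also by (3), $w-u$ is within $26^\circ$ of $v-u$, which is within $7^\circ$ of the positive horizontal axis. Hence $|uw|\le2s$.

The probability that another sample lies this close to $u$ is at most $4\pi s^2n/40<1/2$. If none does, the occlusion rule forces the edge $(u,v)$. So in any graph obeying that rule, the expected out-degree is at least $(n-1)/(3200\sqrt n)$. Algorithm 1 has bounded out-degree on the same data.

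### 5.2 ANN Search on δ-EMG

Lemma 1 does not require $v$ to be the nearest neighbor of $q$. It therefore handles all ranks at once.

**Theorem 2.** *Let $G$ obey the step rule, as every graph obeying the occlusion rule does. Let $R=\{r_{(1)},\dots,r_{(k)}\}\subseteq V$ be ordered by distance to $q$, and put $\rho=|qr_{(k)}|$. Suppose that every edge leaving $R$ ends at distance at least $\rho$ from $q$. Then*

$$
|qr_{(i)}|\le\frac1\delta\,|qv_{(i)}|\qquad(1\le i\le k).
$$

*Proof.* Suppose that some $v\in V\setminus R$ has $|qv|<\delta\rho$. Let $u$ be a point of $R$ nearest to $v$, and let $w$ be an out-neighbor of $u$ that is a $\delta$-step for $(u,v)$. By (1), $|vw|<|uv|$, so $w\notin R$. But Lemma 1 gives $|qw|<\rho$, contrary to the hypothesis.

So every node outside $R$ is at distance at least $\delta\rho$ from $q$. If $v_{(1)},\dots,v_{(i)}$ all lie in $R$, then $|qr_{(i)}|=|qv_{(i)}|$. Otherwise, $|qv_{(i)}|\ge\delta\rho\ge\delta|qr_{(i)}|$. ∎

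**Application to Beam Search.** Both search procedures of [1, Algorithms 1 and 3] keep a candidate list and expand a node by inserting its unvisited out-neighbors. They truncate the list only to its best $l$ entries, for some $l\ge k$. They return the best $k$ entries only after all of these have been expanded.

For $k\le n$, the output $R$ has $k$ nodes. Otherwise nothing was ever discarded, and the list is a proper subset of $V$ closed under out-edges. This is impossible, because repeated $\delta$-steps lead from any node to any other.

Every out-neighbor of $R$ has been in the list, and the $k$-th smallest distance in the list never increases. So no out-neighbor outside $R$, whether retained or discarded, is closer to $q$ than $r_{(k)}$. Theorem 2 therefore applies to every output, with no assumption that a local optimum outside $R$ was found.

## 6 Conclusion

The occlusion theorem of Xiang et al. follows from the spanner inequality $|vw|+\delta|uw|\le|uv|$ and Ptolemy's inequality. The same lemma gives an unconditional top-$k$ error bound on their graphs. Pruning by the spanner inequality itself preserves that bound and, for fixed $d$ and $\delta$, uses linear space on every dataset.
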